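# A short proof of the central limit theorem for anomalous edges when one community has bounded degrees

Claude

*Autonomous unpublished manuscript*

## Public summary

- Two community labels are shuffled among the vertices of equal degree in a fixed graph, and the edges between the communities are counted. One community is assumed to have bounded degrees.
- The central limit theorem of Tian and Feng for this count is derived from one exchange of labels and one second-moment estimate.
- Their restriction on the overall maximum degree is removed. Their convergence assumption is needed only to give the variance a limit.

**Abstract:** An edge of a network is anomalous if its endpoints lie in different communities. Tian and Feng proved that the number of such edges is asymptotically normal when two community labels are randomly permuted within degree classes. They assumed that one community has bounded degrees, that the maximum degree is $o(\sqrt n)$, and that certain empirical averages converge. We give a short direct proof of this theorem, whose only external ingredient is Lévy's continuity theorem. Exchanging two labels yields a differential equation for the characteristic function, so neither a conditional limit theorem nor a fourth moment theorem is required. The second assumption is not used. Under the first alone, the characteristic function of the normalized count is within $O(n^{-1/2})$ of an explicit Gaussian one on bounded intervals.

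**Keywords:** community structure; stratified permutation; combinatorial central limit theorem; exchangeable pair

**2020 Mathematics Subject Classification:** 05C80; 60C05; 60F05

## 1 Introduction

A division of a network into two communities is convincing when few edges cross it. To decide what counts as few, one can keep the graph fixed and shuffle the community labels. Tian and Feng [1] shuffle labels only among vertices of equal degree, and call the crossing edges anomalous. Their main result, Theorem 2 of Ref. [1], gives a normal limit for the number of these edges under two degree restrictions and a convergence condition (Assumptions 1–3 below).

Their proof, the only earlier one known to us, follows the route taken for signed triangles in Ref. [2]. The shuffled labels are represented as independent labels conditioned on their class totals. Two edge counts are split into chaos components, whose fourth moments are computed. Zheng's multivariate fourth moment theorem [3] then gives joint normality of the counts and the totals. Finally, stochastic monotonicity is verified, so that the conditional limit theorem of Nerman and Janson [4, 5] applies.

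For a single uniform permutation, quadratic statistics have long been studied by Stein's method [6–8]. The work closest in method to ours is that of Liu, Shao and Xu [9], who obtain moderate deviations from a random transposition and an antisymmetric function, after centering and decomposing the kernel. Vertex exchanges are also used for induced edge counts in Ref. [10]. These results do not concern stratified permutations, and in Ref. [2] stratification is described as an obstacle to extending Ref. [8]. Stratified linear statistics are treated in Ref. [11], and independently colored graphs in Ref. [12].

Here we work directly with the shuffled labels. The centered count is a difference of two values of one quadratic form. Factoring that difference writes it as an average of terms that, with rare exceptions, change sign when two labels are exchanged. The theorem then reduces to a law of large numbers for a bounded function of a few labels. We need no central limit theorem for independent labels and no transfer between limit laws. Small degree classes and a vanishing variance require no separate argument in the normal approximation.

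The underlying devices are classical. Exchangeable pairs with antisymmetric functions come from Stein [13] (see also Refs. [14, 15]), the differential equation for the characteristic function from Tikhomirov [16], and the comparison of sampling with and without replacement from Freedman [17]. Our contribution is the short argument that results when they are applied to the factorization (2) below. Everything we need from them is proved here.

Section 2 sets up the model and the factorization. Section 3 contains the proof, and Section 4 comments on its scope.

## 2 The number of anomalous edges

Let $G_n$ be a simple graph on $[n]=\{1,\dots,n\}$, with adjacency indicators $l_{ij}$ and degrees $d_i$. Each vertex is labeled positive or negative. Let $V_d$ be the set of vertices of degree $d$, let $n_d$ be its size, and let $m_d$ be the number of its negative vertices. Put

$$p_d=m_d/n_d,\qquad q_i=p_{d_i},\qquad v_i=q_i(1-q_i).$$

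For an empty class, the value assigned to $p_d\in[0,1]$ plays no role.

In the random graph $G_\pi$, the labels are permuted uniformly within each $V_d$, independently for different $d$. Let $Z_i$ be the indicator that $i$ is negative in $G_\pi$. In the comparison graph $G_p$, the corresponding indicators $B_i$ are independent Bernoulli variables with means $q_i$. An edge is anomalous if its endpoints have different labels. We write $U^{(n)}$ and $V^{(n)}$ for the numbers of anomalous edges in $G_\pi$ and $G_p$.

Let $D$ be an integer that bounds the degrees of the negative vertices of $G_n$ (it is called $d_-$ in Ref. [1]). **All constants implied by $O(\cdot)$ depend only on $D$.** Define the symmetric matrix $A=(a_{ij})$ by

$$a_{ij}=l_{ij}\,\mathbf 1(d_i\le D,\ d_j\le D).$$

It has zero diagonal and row sums at most $D$. Since $Z_i=B_i=q_i=0$ whenever $d_i>D$, each of the vectors $z=Z,B,q$ satisfies

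$$u(z):=\sum_{i,j}l_{ij}z_i(1-z_j)=\sum_i d_iz_i-z^\top Az. \tag{1}$$

We have $U^{(n)}=u(Z)$, $V^{(n)}=u(B)$ and $\mathbb EV^{(n)}=u(q)$. Both $\sum_i d_iZ_i$ and $\sum_i d_iq_i$ equal $\sum_d d\,m_d$. Hence, with $N=AZ$ and $\mu=Aq$,

$$S:=\mathbb EV^{(n)}-U^{(n)}=Z^\top AZ-q^\top Aq=\sum_i(Z_i-q_i)(N_i+\mu_i). \tag{2}$$

All entries of $N$ and $\mu$ lie in $[0,D]$.

## 3 Asymptotic normality

Put $w_i=\sum_k a_{ik}v_k$, and let $\bar\mu_d$ be the average of $\mu_i$ over $V_d$ (zero for an empty class). The variance of the approximating normal law will be

$$\sigma_n^2=\frac1n\sum_i v_i\big[2w_i+4(\mu_i-\bar\mu_{d_i})^2\big]. \tag{3}$$

Independently of the labels, choose $I$ uniformly from $[n]$, and then $J$ uniformly from $V_{d_I}$, allowing $J=I$. Then $J$ is also uniform on $[n]$.

Let $\Lambda_i=\{i\}\cup\{k:a_{ik}=1\}$ if $d_i\le D$, and $\Lambda_i=\emptyset$ otherwise. We have $|\Lambda_i|\le D+1$, and $k\in\Lambda_i$ if and only if $i\in\Lambda_k$. Thus each $\Lambda_i$ meets $\Lambda_j$ for at most $(D+1)^2$ indices $j$. Whatever the class sizes,

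$$\sum_{i:\,d_i\le D}\frac1{n_{d_i}}\le D+1, \tag{4}$$

and therefore

$$\mathbb P(a_{IJ}=1)\le\mathbb P(\Lambda_I\cap\Lambda_J\ne\emptyset)\le\frac1n\sum_{i:\,d_i\le D}\frac{(D+1)^2}{n_{d_i}}=O(1/n). \tag{5}$$

For vertices $i,j$ of equal degree and $z\in\{0,1\}^n$, define

$$H_{ij}(z)=(z_i-z_j)^2\big((Az)_i+\mu_i\big)\big((Az)_i-(Az)_j\big).$$

This function is $O(1)$ and depends only on the coordinates in $\Lambda_i\cup\Lambda_j$. It vanishes identically if $d_i>D$. The first lemma shows how it arises from an exchange of labels.

**Lemma 1.** For every real $\theta$,

$$\mathbb E\big[Se^{\mathrm i\theta S}\big]=\mathrm i n\theta\,\mathbb E\big[H_{IJ}(Z)e^{\mathrm i\theta S}\big]+O(1+n\theta^2).$$

**Proof.** Consider the bounded variables

$$g=(Z_I-Z_J)(N_I+\mu_I),\qquad \Delta=2(Z_I-Z_J)(N_I-N_J).$$

The average of $Z_j$ over $V_d$ is always $p_d$, so (2) gives $S=n\,\mathbb E(g\mid Z)$.

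Exchange the coordinates $I$ and $J$ of $Z$ to obtain $Z'$, and let $g',S'$ be the resulting values of $g,S$. The triples $(Z',I,J)$ and $(Z,I,J)$ have the same law. If $a_{IJ}=0$, the exchange leaves $N_I$ unchanged, so $g'=-g$. In that case, expanding $Z'^\top AZ'$ also gives $S'=S-\Delta$. By (5),

$$\mathbb E\big[ge^{\mathrm i\theta S}\big]=\mathbb E\big[g'e^{\mathrm i\theta S'}\big]=-\mathbb E\big[ge^{\mathrm i\theta(S-\Delta)}\big]+O(1/n).$$

Averaging the first and last expressions and multiplying by $n$, we get

$$\mathbb E\big[Se^{\mathrm i\theta S}\big]=\frac n2\,\mathbb E\big[g(1-e^{-\mathrm i\theta\Delta})e^{\mathrm i\theta S}\big]+O(1).$$

The lemma follows, since $1-e^{-\mathrm i\theta\Delta}=\mathrm i\theta\Delta+O(\theta^2)$ and $g\Delta/2=H_{IJ}(Z)$. ∎

The second lemma lets us replace $H_{IJ}(Z)$ by a constant.

**Lemma 2.** We have

$$\mathbb E\Big[\big(\mathbb E(H_{IJ}(Z)\mid Z)-\sigma_n^2\big)^2\Big]=O(1/n).$$

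**Proof.** Put

$$h_{ij}=2v_i\big[w_i+2\mu_i(\mu_i-\mu_j)\big],\qquad R_{ij}(z)=H_{ij}(z)-h_{ij}=O(1).$$

Since $\sum_{i\in V_d}\mu_i(\mu_i-\bar\mu_d)=\sum_{i\in V_d}(\mu_i-\bar\mu_d)^2$, we have $\mathbb Eh_{IJ}=\sigma_n^2$. Let $(K,L)$ be a copy of $(I,J)$ independent of everything else. The quantity to be bounded equals

$$\mathbb E\big[R_{IJ}(Z)R_{KL}(Z)\big]. \tag{6}$$

*Step 1. With $B$ in place of $Z$, (6) is $O(1/n)$.* Suppose that $d_i=d_j$ and $\Lambda_i\cap\Lambda_j=\emptyset$. Then $B_i$, $B_j$, $(AB)_i$ and $(AB)_j$ are independent. Moreover, $\mathbb E(B_i-B_j)^2=2v_i$, and $(AB)_i$ has mean $\mu_i$ and variance $w_i$. Hence $\mathbb EH_{ij}(B)=h_{ij}$.

The sets $\Lambda_I,\Lambda_J,\Lambda_K,\Lambda_L$ are pairwise disjoint with probability $1-O(1/n)$. Indeed, (5) covers the pairs $(I,J)$ and $(K,L)$. Each other pair consists of independent uniform vertices, whose sets meet with probability at most $(D+1)^2/n$. Given indices for which the four sets are disjoint, $R_{IJ}(B)$ and $R_{KL}(B)$ are independent and centered. This proves the claim.

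*Step 2. Replacing $Z$ by $B$ changes (6) by $O(1/n)$.* Fix $\Lambda\subset[n]$. For each $k\in\Lambda$, draw a vertex uniformly from $V_{d_k}$, independently, and record whether it is negative in $G_n$. The record has the law of $(B_k)_{k\in\Lambda}$. Given that no vertex is drawn twice, it has the law of $(Z_k)_{k\in\Lambda}$. The total variation distance between these laws is thus at most the probability of a repetition, which is at most

$$|\Lambda|\sum_{k\in\Lambda}\frac1{n_{d_k}}. \tag{7}$$

Apply this, given the four indices, to $\Lambda=\Lambda_I\cup\Lambda_J\cup\Lambda_K\cup\Lambda_L$. This set has at most $4(D+1)$ elements, all of degree at most $D$. It contains any given vertex with probability at most $4(D+1)/n$. By (4), the expectation of (7) is $O(1/n)$, as required. ∎

We now list the hypotheses of Ref. [1], with their original numbering.

**Assumption 1.** The bound $D$ can be chosen independently of $n$.

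**Assumption 2.** $\max_i d_i^2=o(n)$.

**Assumption 3.** For all $d,e,f\in\{0,\dots,D\}$, the quantities $n_d/n$, $p_d$,

$$\mathcal U_{d,e}=\frac1n\sum_{i\in V_d}\sum_{j\in V_e}l_{ij}\qquad\text{and}\qquad \mathcal V_{d,e,f}=\frac1n\sum_{i\in V_d}\sum_{j\in V_e}\sum_{k\in V_f}l_{ij}l_{ik}$$

have limits as $n\to\infty$.

Only the first is needed for the normal approximation.

**Theorem 1.** Under Assumption 1, there is a constant $C$, depending only on $D$, such that for all $n$ and all real $t$,

$$\left|\mathbb E\exp\Big(\mathrm it\,\frac{U^{(n)}-\mathbb EV^{(n)}}{\sqrt n}\Big)-e^{-\sigma_n^2t^2/2}\right|\le\frac{C(|t|+|t|^3)}{\sqrt n}.$$

**Proof.** Let $\varphi(t)=\mathbb Ee^{\mathrm itS/\sqrt n}$. Lemma 1 with $\theta=t/\sqrt n$ gives

$$\varphi'(t)=-t\,\mathbb E\big[\mathbb E(H_{IJ}(Z)\mid Z)\,e^{\mathrm itS/\sqrt n}\big]+O\big((1+t^2)/\sqrt n\big).$$

By Lemma 2 and the Cauchy–Schwarz inequality,

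$$r(t):=\varphi'(t)+\sigma_n^2t\,\varphi(t)=O\big((1+t^2)/\sqrt n\big).$$

Since $\varphi(0)=1$,

$$\varphi(t)-e^{-\sigma_n^2t^2/2}=\int_0^te^{-\sigma_n^2(t^2-s^2)/2}\,r(s)\,\mathrm ds=O\big((|t|+|t|^3)/\sqrt n\big).$$

Replacing $t$ by $-t$ finishes the proof. ∎

It remains to express the variance as in Ref. [1]. Let $M_d=\sum_{i\in V_d}B_i$ and $M=(M_0,\dots,M_D)$. The following is the main theorem of that paper, with Assumption 2 omitted.

**Theorem 2.** Under Assumptions 1 and 3, the covariance matrix of $n^{-1/2}(V^{(n)},M)$ converges to a matrix $\Sigma$, and

$$\frac{U^{(n)}-\mathbb EV^{(n)}}{\sqrt n}\xrightarrow{\ \mathrm d\ }N(0,\sigma^2),\qquad \sigma^2=\lim_{n\to\infty}\sigma_n^2=\Sigma_{V,V}-\Sigma_{V,M}\Sigma_{M,M}^{-1}\Sigma_{V,M}^\top.$$

Here $\Sigma_{M,M}$ is diagonal and is inverted on its nonzero entries, and $N(0,0)$ is the point mass at zero.

**Proof.** By Theorem 1 and Lévy's continuity theorem, only the assertions about $\Sigma$ and $\sigma_n^2$ need proof. With $\varepsilon_i=B_i-q_i$, Eq. (1) gives

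$$V^{(n)}-\mathbb EV^{(n)}=\sum_i(d_i-2\mu_i)\varepsilon_i-2\sum_{i<j}a_{ij}\varepsilon_i\varepsilon_j.$$

The terms on the right are uncorrelated, and the $M_d$ are independent. Writing $\beta_d=d-2\bar\mu_d$, we obtain

$$\begin{gathered}
\operatorname{Var}V^{(n)}=\sum_iv_i\big[(d_i-2\mu_i)^2+2w_i\big],\\
\operatorname{Var}M_d=n_dp_d(1-p_d),\qquad \operatorname{Cov}(V^{(n)},M_d)=\beta_d\operatorname{Var}M_d.
\end{gathered}\tag{8}$$

After division by $n$, all of these converge by Assumption 3, because for $d\le D$,

$$\frac1n\sum_{i\in V_d}\mu_i=\sum_{e\le D}p_e\,\mathcal U_{d,e},\qquad
\frac1n\sum_{i\in V_d}\mu_i^2=\sum_{e,f\le D}p_ep_f\,\mathcal V_{d,e,f},\qquad
\frac1n\sum_{i\in V_d}w_i=\sum_{e\le D}p_e(1-p_e)\,\mathcal U_{d,e}.$$

Thus $\Sigma$ exists. Since $\sum_{i\in V_d}(d-2\mu_i)^2=n_d\beta_d^2+4\sum_{i\in V_d}(\mu_i-\bar\mu_d)^2$, Eqs. (3) and (8) give

$$\sigma_n^2=\frac1n\operatorname{Var}V^{(n)}-\sum_{d\le D}\beta_d^2\,\frac{\operatorname{Var}M_d}{n}.$$

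If $\Sigma_{M_d,M_d}>0$, the $d$th summand tends to $\Sigma_{V,M_d}^2/\Sigma_{M_d,M_d}$. Otherwise it tends to zero, as $|\beta_d|\le D$. This is the stated formula. ∎

**Remark 1.** In Ref. [1], $\sigma^2$ is the $(1,1)$ entry of the Schur complement formed from the limiting covariance matrix of $n^{-1/2}(T_1,T_2,M)$. There $T_1=V^{(n)}$, and $T_2$ counts edges with two negative endpoints. That entry does not involve $T_2$, so it is the variance in Theorem 2. Our convention for the inverse agrees with the ordinary inverse when that exists, and also covers empty or negligible classes.

The explicit covariance formula printed as Eq. (4) of Ref. [1] needs two corrections. First, the quantity $s_i$ there should satisfy $s_i^2=4v_i$, as it does in the proof given there. Second, the double sums, taken over ordered pairs, lack a factor of $2$. For example, on an even cycle with half of the vertices negative, the edge indicators in $G_p$ are pairwise independent with mean $1/2$. Thus $n^{-1}\operatorname{Var}V^{(n)}=1/4$, as in (8), whereas the printed formula gives $1/8$. Theorem 2 uses the actual covariances.

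## 4 Discussion

The normal approximation rests on the factorization (2) and two short lemmas. Independent labels serve only to compute the centering and a few expectations. Stratification costs only inequality (4), which holds however unequal the classes are. Vertices of degree above $D$ disappear from (2), which explains why Assumption 2 is unnecessary.

For testing, Assumption 3 can also be avoided. Suppose that Assumption 1 holds and $\liminf_n\sigma_n>0$. Applying Theorem 1 at $t/\sigma_n$ gives

$$\frac{U^{(n)}-\mathbb EV^{(n)}}{\sigma_n\sqrt n}\xrightarrow{\ \mathrm d\ }N(0,1),$$

and both the centering and the scale can be computed from the observed network by (1) and (3). We have not optimized the dependence on $D$. Growing degrees in both communities, and networks with more than two communities, are not treated here.
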